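# SketchFedZO: High-Accuracy Federated Convex Optimization with Many Forward-Only Clients Costs $\widetilde\Theta(d^{7/5})$ Bits per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated zeroth-order optimization, clients evaluate their losses at probe points and upload scalars. The uploads are small, but each client must also be told where to probe. We determine the total two-way communication needed to minimize an average of $N$ Lipschitz convex losses in dimension $d$, when clients are numerous and the accuracy is high. Our protocol, SketchFedZO, reaches accuracy $\varepsilon$ with $\widetilde O(Nd^{7/5}+\mathrm{poly}(d))$ bits, where $\widetilde O$ hides powers of $\log(Nd/\varepsilon)$. The server chooses whom to contact, and no smoothness or similarity between clients is assumed. For $N\ge\mathrm{poly}(d)$, this improves on the $Nd^2$ cost of cutting planes. It is also below the $Nd^{3/2}$ cost of interior-point protocols for linear programs. Conversely, suppose that clients decode their probes from messages and shared seeds. At accuracy $\varepsilon\le c/(Nd^2)$, every such protocol with polynomially many clients and probes needs $\widetilde\Omega(Nd^{7/5})$ bits. The exponent $7/5$ is therefore exact for forward-only clients.

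## 1 Introduction

Zeroth-order (ZO) methods let a client take part in federated learning using only forward passes (Fang et al., 2022). With shared seeds, a probe can be described by a few scalars and answered by one (Li et al., 2024). SurrFedZO and ProbFedZO (Anonymous, 2027) also choose the step size from these answers, using a surrogate fitted on the server. They are evaluated by the risk reached for a given number of communicated bits.

How small can that number be? Cheap rounds do not settle the question, because cheaply described probes may be uninformative. If the objective is badly conditioned, the server has to tell the clients where the useful directions lie.

For general convex losses, a cutting-plane method sends $\widetilde O(d)$ models to each client, which costs $\widetilde O(d^2)$ bits per client. For linear programs, an interior-point method sends $\widetilde O(\sqrt d)$ models (Ghadiri et al., 2024). We show that about $d^{2/5}$ models per client are necessary and sufficient in a large population of forward-only clients.

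The exponent comes from three facts, with distances measured in a suitable norm.

1. If the output averages $k$ iterates, each client's surrogate may fail once, at a point up to $k$ times too far out.
2. A client that stores about $k$ random vectors can be tested for such a failure using scalars alone, until the iterate has moved a distance $k^{3/2}$.
3. The iterates can be chosen to move a total distance $\widetilde O(d)$.

A client therefore downloads about $k+d/k^{3/2}$ vectors, which is smallest at $k=d^{2/5}$.

We make three contributions.

- **A protocol.** SketchFedZO uses $\widetilde O(Nd^{7/5}+\mathrm{poly}(d))$ bits for arbitrary Lipschitz convex losses. Its uplink is $\widetilde O(Nd+\mathrm{poly}(d))$ bits (Theorem 1).
- **A matching lower bound.** At accuracy $c/(Nd^2)$, with polynomially many clients and probes, no forward-only protocol improves the exponent (Theorem 2). This covers every surrogate, step-size rule and seed scheme.
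- **A consequence for linear feasibility.** Approximate feasibility in the unit ball can be solved with $\widetilde O(Nd^{7/5}+\mathrm{poly}(d))$ bits, however many constraints each client holds (Corollary 2).

## 2 Related Works

**Communication complexity of convex optimization.** The subject goes back to Tsitsiklis & Luo (1987). Korhonen & Alistarh (2021) prove lower bounds of order $Nd$, up to logarithms, for quadratics. Vempala et al. (2020) study regression and linear programming. Ghadiri et al. (2024) solve well-conditioned linear programs with $\widetilde O(Nd^{3/2}+d^2)$ bits. For general convex losses that depend on all coordinates, their bound is $\widetilde O(Nd^2)$, building on Dong et al. (2022). We improve the coefficient of $N$ at the price of a larger additive term. Tyurin (2025) identifies a downlink bottleneck for nonconvex problems with random sparsification. Kerger (2026) proves a near-quadratic bound on the number of evaluations needed by deterministic methods for one convex function.

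**Techniques we build on.** Sampling constraints and collecting their violators is due to Clarkson (1995). Dong et al. (2022) use the entropic barrier for finite sums. Our movement bound adapts the Steiner-point argument from convex body chasing (Bubeck et al., 2020; Sellke, 2020). Subgradients are computed from values as in Lee et al. (2018). Our hard instance distributes a chain among the clients, following Woodworth & Srebro (2016) and Carmon et al. (2021). It limits exploration by a wall, an idea of Bubeck et al. (2019). The new ingredients are the sketched test, a way of carrying the probing geometry through averaging, and a counting argument that confines cheaply described probes to a small subspace.

## 3 SketchFedZO: Testing Surrogates with Sketched Probes

### 3.1 Setup and notation

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$, with $d\ge2$. Client $i$ holds a convex, 1-Lipschitz function $F_i:\mathbb R^d\to\mathbb R$. Put
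$$F=\frac1N\sum_{i=1}^NF_i,\qquad F^\star=\min_{\mathbb B}F=F(x^\star).$$
For $0<\varepsilon<1/2$, an *$\varepsilon$-solution* is a point $x\in\mathbb B$ with $F(x)\le F^\star+\varepsilon$.

**Definition 1 (Forward-only protocol).** The server exchanges bits with each client over a private channel, and bits in both directions are counted. All parties share a random string. After each exchanged bit, a client may evaluate its loss at a list of probes. The list is determined by the client's index, the shared string and the bits exchanged with that client so far. Replies may depend arbitrarily on the values obtained. The server chooses whom to contact, computes for free and produces the output.

SurrFedZO and ProbFedZO, run in finite precision, are protocols of this kind. Private local optimization, in which probes depend on unreported values, is excluded.

**Conventions.** Let $L=\log(Nd/\varepsilon)$. We write poly for $(dL)^{O(1)}$, and $C$ for absolute constants. A statement holds *w.h.p.* if it fails with probability at most $e^{-CL}$, for as large a constant as needed. We take union bounds over $e^{O(L)}$ such events. Throughout, $g\sim\mathcal N(0,I_d)$.

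Our clients return $F_i(y)-F_i(0)$, so we may assume $F_i(0)=0$. Transmitted numbers are rounded to $L^{O(1)}$ bits, which makes rounding errors smaller than every margin used below.

### 3.2 Affine surrogates and the wall

The protocol runs $O(L)$ *epochs*. An epoch of level $U$ starts with a point $X\in\mathbb B$ and 2-Lipschitz affine functions $\ell_i$, known to the server. With $\ell=N^{-1}\sum_i\ell_i$, they satisfy
$$\ell_i\le F_i\ \text{ on }\mathbb B,\qquad F_i(X)-\ell_i(X)\le U,\qquad F^\star-\ell(x^\star)\le U. \tag{1}$$
Initially $\ell_i\equiv-1$, $X=0$ and $U=2$. Each epoch halves $U$.

The residual $D_i=(F_i-\ell_i)_+$ is convex and 3-Lipschitz. We say that a client *reports* $D_i(y)$ when the server computes this value from its reply. The server samples a multiset $S$ of $M=\lceil CdL/q\rceil$ independent uniform clients and defines the *wall*
$$\Omega=\{y\in\mathbb B:\ \max_{i\in S}D_i(y)\le\tau/4\},\qquad \tau=8MU/\delta_0,\qquad\delta_0=1/(CL).$$
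The parameter $q=1/\mathrm{poly}$ is chosen in Appendix B.7.

**Lemma 1 (Wall).** With probability at least $1-\delta_0$, we have $x^\star\in\Omega$, and at every $y\in\Omega$ at most $qN$ clients have $D_i(y)>\tau/2$.

A client that reports a large residual is made *active*. Active clients are rare, so the server can afford to query each of them poly times.

### 3.3 Frames and centers

An epoch consists of $O(L)$ *phases*. Fix $\Lambda=L^{O(1)}$ and $R=d^2L^{O(1)}$, both sufficiently large.

**Definition 2 (State).** A state of gap $\Delta$ consists of a point $x\in\Omega$, an invertible matrix $A$ called the *frame*, and a convex function $P\ge0$. All three are known to the server, and they satisfy:

- **(S1)** $F(x)\le F^\star+\Delta$.
- **(S2)** $x+Ag\in\Omega$ w.h.p. over $g$.
- **(S3)** $P(x^\star)=0$, and w.h.p. over $g$, all $y\in\Omega$ satisfy $g^\top A^{-1}(y-x^\star)\le\Lambda(d+P(y))$.
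- **(S4)** $\|A^{-1}(x^\star-x)\|\le R/2$, $\|A^{-1}\|\le e^{O(L)}$, and $P$ is $e^{O(L^2)}$-Lipschitz.

Write $\|v\|_A=\|A^{-1}v\|$ and $\mathcal E=x+RA\mathbb B$. For an active set $\mathcal A$, define
$$D_i^\flat(y)=\min_{y'}\{D_i(y')+8\tau\|y-y'\|_A\},\qquad 
F_{\mathcal A}=\ell+\frac1N\sum_{i\in\mathcal A}D_i+\frac1N\sum_{i\notin\mathcal A}D_i^\flat .$$
The function $F_{\mathcal A}$ is convex and 5-Lipschitz. It increases with $\mathcal A$ and is at most $F$ on $\mathbb B$.

Let $\varphi$ be the entropic barrier of $\Omega$ (Appendix A), and let $\beta=8d/\Delta$. One evaluation of $F(x)$ gives a number $f\in[F^\star-2\Delta,F^\star]$. Put
$$V^g_{\mathcal A}(y)=\beta\max\{F_{\mathcal A}(y),f\}+P(y)+\frac{\|y-x\|_A^2}{R^2}-\frac{g^\top A^{-1}(y-x)}{\Lambda},$$
$$z_{\mathcal A}(g)=\arg\min_{y\in\mathcal E}\{V^g_{\mathcal A}(y)+\varphi(y)\},\qquad s_{\mathcal A}=\mathbb E\,z_{\mathcal A}(g).$$
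The routine $\mathrm{Center}(\mathcal A)$ averages poly many approximate minimizers $\hat z$, computed for independent $g$. It queries only active clients and poly many sampled clients. W.h.p. it returns $c\in\Omega$ with
$$\|c-s_{\mathcal A}\|_A\le\tfrac1{10},\qquad F_{\mathcal A}(c)\le F^\star+\Delta/2. \tag{2}$$
We prove this in Appendix B.2.

### 3.4 Sketched probes

Let $k=\lceil d^{2/5}\rceil+6$. Let $\Gamma$ be a standard Gaussian matrix with $d$ rows and $\lceil CkL^2\rceil$ columns. Every client stores $x$, the columns of $A\Gamma$ and an *anchor* $a$.

To test a center $c$, the server sets $v=A^{-1}(c-a)$ and sends the coefficients
$$b=\frac{\|v\|^2}{\|\Gamma^\top v\|^2}\,\Gamma^\top v,$$
with $b=0$ if $v=0$. Each client evaluates its loss at
$$y=x+\frac3k\,(a-x+A\Gamma b). \tag{3}$$
Only the clients that report more than $\tau$ receive the point $x+(c-x)/k$. Those that report more than $3\tau$ there become active.

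**Algorithm 1: One phase of SketchFedZO**

1. **Screen.** Broadcast $x$ and compute $f$. Broadcast $CL$ independent points $x+Ag$. Let $\mathcal A$ be the set of clients that report more than $\tau$ at one of these points.
2. Broadcast the columns of $A\Gamma$, and set $a\leftarrow x$.
3. For $s=1,\dots,k$:
   - (a) Set $c\leftarrow\mathrm{Center}(\mathcal A)$.
   - (b) If $\|c-a\|_A>k^{3/2}$, set $a\leftarrow c$ and broadcast it.
   - (c) Test $c$ by (3), enlarging $\mathcal A$. Set $c'\leftarrow\mathrm{Center}(\mathcal A)$.
   - (d) If $\|c'-c\|_A>k$, set $c\leftarrow c'$ and return to (b).
   - (e) Record $c_s=c'$ and $\mathcal A_s=\mathcal A$. Broadcast $c_s$ and activate the clients that report more than $3\tau$ there.
4. Return $\bar x=x+\frac1{6k}\sum_s(c_s-x)$, with $\bar A$ and $\bar P$ from Appendix B.5.

## 4 Theoretical Guarantees

### 4.1 Upper bound

The next four lemmas assume (1) and the event of Lemma 1. Proofs are in Appendix B.

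**Lemma 2 (Movement).** Within a phase, every increasing sequence of active sets satisfies $\sum_t\|s_{\mathcal A_{t+1}}-s_{\mathcal A_t}\|_A\le dL^{O(1)}$.

**Lemma 3 (Sketched test).** W.h.p., each test (3) activates exactly the clients that would report more than $3\tau$ at $x+(c-x)/k$. It sends that point to at most $qN$ clients.

**Lemma 4 (Progress).** W.h.p., each of the $O(L)$ phases turns a state of gap $\Delta$ into a state of gap $11\Delta/12$.

**Lemma 5 (Refitting).** From a state of gap $\Delta\le U/(CRd^2L^2)$, the server obtains (1) at level $U/2$ with probability at least $1-\delta_0$. This takes $\widetilde O(d)$ bits per client and poly evaluations of $F_{\mathcal A}$.

**Theorem 1 (Upper bound).** For all $N\ge1$, $d\ge2$, $0<\varepsilon<1/2$ and all convex 1-Lipschitz losses, SketchFedZO finds an $\varepsilon$-solution with probability at least $2/3$. It communicates at most
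$$Nd^{7/5}L^{O(1)}+(dL)^{O(1)}$$
bits, of which at most $NdL^{O(1)}+(dL)^{O(1)}$ are uploaded.

### 4.2 Lower bound

**Theorem 2 (Lower bound).** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\varepsilon\le c/(Nd^2)$ and $\lambda:=\log(NdQ)\le d^{1/4}$. Suppose a forward-only protocol uses at most $Q$ probes and finds an $\varepsilon$-solution with probability at least $2/3$ for all convex 1-Lipschitz losses. Then its worst-case communication is at least
$$c\,Nd^{7/5}/\lambda^{1/5}\quad\text{bits}.$$

The proof is in Appendix C. Together, the two theorems give the following.

**Corollary 1.** There is an absolute constant $C_0$ such that, if $d^{C_0}\le N\le d^{O(1)}$ and $d^{-O(1)}\le\varepsilon\le c/(Nd^2)$, the optimal communication of forward-only protocols with $d^{O(1)}$ probes is $\widetilde\Theta(Nd^{7/5})$.

**Corollary 2.** Suppose each client holds constraints $a^\top x\le b$ with $\|a\|\le1$, and all constraints have a common solution in $\mathbb B$. Then $\widetilde O(Nd^{7/5}+\mathrm{poly}(d))$ bits suffice to find, with probability at least $2/3$, a point that violates each constraint by at most $\varepsilon$.

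For Corollary 2, let $F_i$ be the largest violation at client $i$, and apply Theorem 1 with accuracy $\varepsilon/N$.

## 5 Conclusion

For many forward-only clients with convex losses, high accuracy costs the equivalent of about $d^{2/5}$ models per client. A polylogarithmic number of model-sized uploads is enough, and the remaining bits describe the probes.

This is a complexity result. The additive polynomial is large, and we make no claim of practical efficiency. The lower bound does not cover clients that optimize privately. The optimal cost for such clients, and for small populations, remains open.

## References

Anonymous. ProbFedZO: Probabilistic step size adaptation for federated zeroth-order optimization. Submitted to *ICLR*, 2027.

A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.

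P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors. arXiv preprint, 2025.

S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

S. Chewi. The entropic barrier is $n$-self-concordant. arXiv preprint, 2021.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

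W. Fang, Z. Yu, Y. Jiang, Y. Shi, C. N. Jones, and Y. Zhou. Communication-efficient stochastic zeroth-order optimization for federated learning. *IEEE Transactions on Signal Processing*, 2022.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.

J. H. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

Z. Li, B. Ying, Z. Liu, C. Dong, and H. Yang. DeComFL: Federated learning with dimension-free communication. *NeurIPS Workshop on Federated Foundation Models*, 2024.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

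E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*, 2015.

Y. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv preprint, 2025.

S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Tools and Notation

We use three groups of known results.

**(T1) Entropic barrier** (Bubeck & Eldan, 2015; Chewi, 2021). Let $\Phi(\theta)=\log\int_\Omega e^{\theta^\top y}dy$, and let $\varphi=\Phi^*$. Then $\Phi$ is self-concordant and $\varphi$ is a $d$-self-concordant barrier. If $\theta=\nabla\varphi(z)$, the measure $\mu_\theta\propto e^{\theta^\top y}\mathbf 1_\Omega$ has mean $z$ and covariance $\Sigma=\nabla^2\varphi(z)^{-1}$.

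Write $\|v\|_z=\|\Sigma^{-1/2}v\|$. Standard barrier theory (Nesterov & Nemirovski, 1994) gives:

- $z+\Sigma^{1/2}\mathbb B\subseteq\Omega$ and $\|\Sigma^{1/2}\theta\|\le\sqrt d$.
- $\theta^\top(y-z)\le d$ for all $y\in\Omega$.
- $\varphi(y)\le\min\varphi+d\log(3/\rho)$ whenever $y+\rho\mathbb B\subseteq\Omega\subseteq\mathbb B$.

**(T2) Log-concave geometry.** Let $Y$ be log-concave in $\mathbb R^d$, with mean zero and identity covariance.

- For every gauge $\psi$, not necessarily symmetric, $\mathbb E\psi(g)\le C\log^C(1+d)\,\mathbb E\psi(Y)$ (Bizeul & Klartag, 2025).
- The norm $h(u)=(\mathbb E|u^\top Y|^d)^{1/d}$ satisfies $\mathbb Eh(g)\le Cd\log^2(1+d)$ (Milman, 2015).
- The classical inequalities of Borell and Grünbaum give $h(u)\le Cd\|u\|$ and $\Pr(u^\top Y\ge0)\ge1/e$.

**(T3) Computation from approximate values** (Lovász & Vempala, 2006; Belloni et al., 2015). Let $V$ be convex and $\exp(L^{O(1)})$-Lipschitz on the unit ball, and let $|\widetilde V-V|\le1$. With poly evaluations of $\widetilde V$, one can sample from the density proportional to $e^{-\widetilde V}$, within total variation $e^{-CL}$.

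By scaling, one can minimize $V$ w.h.p. within any $\zeta\ge\exp(-L^{O(1)})$, using poly values with error $\zeta/(C(d+L))$. Sampling and annealing also estimate the mean, covariance and normalizing constant of a log-concave density to relative accuracy $1/\mathrm{poly}$. We apply these results on ellipsoids by changing coordinates.

**Two Gaussian facts.** Both follow from a separating hyperplane.

- **(G1)** If a closed convex set does not contain $\mathbb B$, then $g$ lies outside it with probability at least $0.15$.
- **(G2)** A centered Gaussian with covariance at most $I$ lies outside a convex set with at most twice the probability that $g$ does. To see this, complete it to $g$ by adding an independent centered Gaussian.

**Lemma 6 (Geometry at one point).** Let $z,\theta,\Sigma$ be as in (T1), and put $p(y)=(\theta^\top(z-y))_+$. There is $\Lambda_0=L^{O(1)}$ such that:

(a) $z+4\Sigma^{1/2}g/\Lambda_0\in\Omega$ w.h.p.

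(b) $\|y-z\|_z\le C(d+p(y))$ for all $y\in\Omega$.

(c) If $\xi$ is a centered Gaussian with covariance at most $\Sigma^{-1}$, then w.h.p. $|\xi^\top(y-z)|\le CL^2(d+p(y))$ for all $y\in\Omega$.

*Proof.* Change coordinates so that $z=0$ and $\Sigma=I$, and let $Y\sim\mu_\theta$. The gauge of $\Omega$ is 1-Lipschitz and is at most one at $Y$. Part (a) follows from (T2) and Gaussian concentration.

Fix $y\in\Omega$. Let $t=d/(2d+2p(y))$ and $Y'=(1-t)Y+ty$. Then
$$\mathrm{KL}(Y'\|Y)=-d\log(1-t)-t\,\theta^\top y\le2d.$$
For any $u$, the halfspace $H=\{w:u^\top w\ge t\,u^\top y\}$ contains $Y'$ with probability at least $1/e$. By data processing, $\Pr(Y\in H)\ge e^{-Cd}$. Applying this to $\pm u$ gives $h(u)\ge e^{-C}t|u^\top y|$, and hence
$$|u^\top y|\le C(1+p(y)/d)\,h(u).$$
Borell's inequality gives (b). Since $h$ is convex and $Cd$-Lipschitz, Milman's bound and concentration give $h(\xi)\le CdL^2$ w.h.p. This proves (c). ∎

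**Lemma 7 (Averaging frames).** Let $A_l$ be finitely many invertible matrices, with positive weights $\omega_l$ summing to one. There are orthogonal matrices $O_l$ such that $\bar A=\sum_l\omega_lA_lO_l$ is invertible and each $H_l=\bar A^{-1}A_lO_l$ is symmetric positive definite.

*Proof.* Choose the $O_l$ to maximize $|\det\bar A|$. The maximum is positive by polar decomposition. Perturbing $O_l$ gives $\operatorname{tr}(H_lW)=0$ for every skew-symmetric $W$, so $H_l$ is symmetric. Suppose $H_l$ has a unit eigenvector $v$ with eigenvalue $-\sigma<0$. Replacing $O_l$ by $O_l(I-2vv^\top)$ multiplies the determinant by $1+2\omega_l\sigma$, a contradiction. ∎

## B Proof of the Upper Bound

### B.1 The wall and the screening step

*Proof of Lemma 1.* By (1) and Markov's inequality, $\Pr(x^\star\notin\Omega)\le4MU/\tau=\delta_0/2$.

Take a $(\tau/24)$-net of $\mathbb B$ of size $e^{O(dL)}$. Call a net point bad if more than $qN$ clients have $D_i>3\tau/8$ there. W.h.p., $S$ contains such a client for every bad point.

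Now let $y\in\Omega$. At the nearest net point, every client in $S$ has $D_i\le3\tau/8$, so that point is not bad. Every client with $D_i(y)>\tau/2$ exceeds $3\tau/8$ at that point. There are therefore at most $qN$ of them. ∎

By (1), $\Omega$ contains $\mathbb B\cap(X+U\mathbb B)$, and hence a ball of radius $U/4$. Convexity along segments from $X$ gives
$$\big(\max_{i\in S}D_i(y)-\tau/4\big)_+\ge(\tau/16)\operatorname{dist}(y,\Omega)\qquad(y\in\mathbb B).$$
We may thus replace $\mathbf 1_\Omega$ by a penalty with multiplier $\exp(L^{O(1)})$, at negligible cost in total variation. So (T3) applies to $\mu_\theta$ whenever $\|\theta\|\le\exp(L^{O(1)})$, using only the clients in $S$.

By (G1), w.h.p. every client left inactive by screening has $D_i\le2\tau$ on $x+A\mathbb B$. For such a client, define
$$\gamma_i(y)=\inf\{t>0:\ D_i(x+(y-x)/t)\le4\tau\}.$$
This function is 1-Lipschitz for $\|\cdot\|_A$. If $\gamma_i(y)\le1/2$, then $0\le D_i\le4\tau$ on $y+\frac12A\mathbb B$. Every subgradient $\sigma$ at $y$ then has $\|A^\top\sigma\|\le8\tau$. Therefore
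$$\gamma_i(y)\le\tfrac12\quad\Longrightarrow\quad D_i^\flat(y)=D_i(y). \tag{4}$$

These clients also have $0\le D_i^\flat\le2\tau+8\tau R$ on $\mathcal E$, and $\tau/\Delta\le\mathrm{poly}$ throughout the epoch. The server can thus evaluate $F_{\mathcal A}$ on $\mathcal E$ within $\Delta/\mathrm{poly}$, w.h.p. It queries each active client once, and estimates the remaining sum from poly many uniformly sampled inactive clients. Each sampled value $D_i^\flat(y)$ is a convex minimization covered by (T3).

### B.2 Computing centers

Call $g$ *good* if (S3) holds for it and $\|g\|\le C\sqrt{dL}$. Put
$$v^\star=\beta F^\star+1-g^\top A^{-1}(x^\star-x)/\Lambda.$$
For good $g$, every $\mathcal A$ and every $y\in\Omega\cap\mathcal E$, we have
$$V^g_{\mathcal A}(x^\star)\le v^\star,\qquad V^g_{\mathcal A}(y)\ge v^\star+\beta\big(\max\{F_{\mathcal A}(y),f\}-F^\star\big)-d-1\ge v^\star-18d. \tag{5}$$

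Fix a good $g$, and write $V=V^g_{\mathcal A}$, $z=z_{\mathcal A}(g)$ and $\theta=\nabla\varphi(z)$. Optimality and the quadratic term in $V$ give
$$V(y)-V(z)+\theta^\top(y-z)\ge\|y-z\|_A^2/R^2\qquad(y\in\mathcal E). \tag{6}$$
Taking $y=x^\star$ and using (5) and (T1), we obtain
$$\theta^\top(z-x^\star)\le18d,\qquad V(z)\le v^\star+d. \tag{7}$$

If $\theta\neq0$, take $y=x^\star-\rho\theta/\|\theta\|$ in (6). A radius $\rho=e^{-O(L)}/(1+\operatorname{Lip}P)$ ensures that $y\in\mathcal E$ and $V(y)\le v^\star+1$. This gives $\rho\|\theta\|\le20d$, so
$$\|\theta\|\le e^{O(L)}(1+\operatorname{Lip}P). \tag{8}$$

To approximate $\theta$, minimize
$$J(\theta')=\Phi(\theta')+\max_{y\in\mathcal E}\{-\theta'^\top y-V(y)\}$$
over the ball given by (8). By (T3), both terms can be evaluated within $1/\mathrm{poly}$. By (6) and self-concordance,
$$J(\theta')-J(\theta)\ge t-\log(1+t),\qquad t=\|\Sigma^{1/2}(\theta'-\theta)\|.$$
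For any $\zeta=1/\mathrm{poly}$, approximate minimization followed by sampling therefore yields $\hat\theta,\hat m,\hat\Sigma$ with
$$\|\Sigma^{1/2}(\hat\theta-\theta)\|\le\zeta,\qquad\|\hat m-z\|_z\le\zeta,\qquad\Sigma/2\preceq\hat\Sigma\preceq2\Sigma.$$

Finally, let $\hat z$ minimize $V(y)+\hat\theta^\top y+\|\hat\Sigma^{-1/2}(y-\hat m)\|^2$ over $\mathcal E$, within $\zeta^2$. Lemma 6(b) and the inner ball of $\Omega$ give $\|\Sigma^{-1}\|\le\exp(L^{O(1)})$, so (T3) applies. Comparing with $y=z$ and using (6) gives
$$\|\hat z-z\|_z\le C\zeta,\qquad \|\hat z-z\|_A\le CR\zeta,\qquad V(\hat z)\le V(z)+C\sqrt d\,\zeta.$$

For small $\zeta$, we have $\hat z\in\Omega$, and (5) and (7) imply
$$F_{\mathcal A}(\hat z)\le F^\star+(2d+2)/\beta\le F^\star+\Delta/2.$$
All minimizers lie in $\mathcal E$. Averaging $CR^2L$ independent copies therefore proves (2). The number of evaluations of $F_{\mathcal A}$ has a polynomial bound that does not depend on $q$.

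### B.3 Proof of Lemma 2

We may assume that the active sets are distinct, so there are at most $N+1$ of them. Let
$$\Psi_t(g)=\min_{\mathcal E}\,(V^g_{\mathcal A_t}+\varphi).$$
These functions increase with $t$, and $\nabla\Psi_t(g)=-A^{-1}(z_{\mathcal A_t}(g)-x)/\Lambda$. Gaussian integration by parts gives
$$A^{-1}(s_{\mathcal A_t}-s_{\mathcal A_{t+1}})=\Lambda\,\mathbb E\big[g\,(\Psi_{t+1}-\Psi_t)\big].$$
Let $v_t$ be a unit vector in the direction of the left side. Since the increments of $\Psi_t$ are nonnegative,
$$\sum_t\|s_{\mathcal A_{t+1}}-s_{\mathcal A_t}\|_A
\le\Lambda\,\mathbb E\Big[\max_t|g^\top v_t|\,(\Psi_{\rm last}-\Psi_{\rm first})\Big]
\le C\Lambda\sqrt L\,\|\Psi_{\rm last}-\Psi_{\rm first}\|_{L^2}.$$

By (S2) and (G1), $x+A\mathbb B\subseteq\Omega$. Put $y_0=x^\star+e^{-CL^2}(x-x^\star)$. Then (T1) gives $\varphi(y_0)\le\min\varphi+O(dL^2)$. For good $g$, we also have $V^g_{\mathcal A}(y_0)\le v^\star+1$. By (5), it follows that $\Psi_{\rm last}-\Psi_{\rm first}\le O(dL^2)$.

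For other $g$, the difference is at most $O(dL^2)+2R\|g\|$, and this case has probability $e^{-CL}$. The $L^2$ norm is therefore $O(dL^2)$. ∎

### B.4 Proof of Lemma 3

Consider an ideal run in which $x+(c-x)/k$ is sent to every client. Its centers and anchors are independent of $\Gamma$. It suffices to show that the sketched test agrees with it at every step.

Fix a step. We have $\|v\|\le k^{3/2}$. Conditional on $\Gamma^\top v$, the vector $\Gamma b-v$ is a centered Gaussian on $v^\perp$, with variance $\|v\|^4/\|\Gamma^\top v\|^2$ in each direction. W.h.p., $\|\Gamma^\top v\|^2\ge CkL^2\|v\|^2/2$. Thus
$$y=x+\frac3k(c-x)+A\xi,$$
where $\xi$ is conditionally a centered Gaussian with covariance at most $I/(C'L^2)$, for a large constant $C'$.

The point $y$ is the midpoint of $x+6(c-x)/k$ and $x+2A\xi$. The first lies in $\Omega$, and the second does w.h.p., by (S2) and (G2). By Lemma 1, at most $qN$ clients report more than $\tau$ at $y$.

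Suppose an inactive client would report more than $3\tau$ at $x+(c-x)/k$. Separate that point from the set $\{D_i\le2\tau\}$, which contains $x+A\mathbb B$. This gives $u$ with $\|u\|\le1$ such that
$$u^\top A^{-1}(y'-x)\le1\ \text{ whenever }D_i(y')\le2\tau,\qquad u^\top A^{-1}(c-x)>k.$$
The vector $u$ is independent of $\Gamma$. Hence, w.h.p.,
$$u^\top A^{-1}(y-x)>3-|u^\top\xi|>1.$$
So $D_i(y)>2\tau$, and the client receives the exact point. ∎

### B.5 Proof of Lemma 4

**Decrease.** Fix a client $i$. We choose numbers $t_s\ge1$ as follows.

- If $i\in\mathcal A_s$, take $t_s=1$.
- If $s$ is the last index with $i\notin\mathcal A_s$, take $t_s=4k$. Lemma 3 and step (d) give $\gamma_i(c_s)\le2k$.
- For earlier $s$, take $t_s=2$. The client passed step (e), so $\gamma_i(c_s)\le1$.

Let $y_s=x+(c_s-x)/t_s$. Write $D_{i,s}=D_i$ if $i\in\mathcal A_s$, and $D_{i,s}=D_i^\flat$ otherwise. By (4) and convexity,
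$$D_i(y_s)=D_{i,s}(y_s)\le(1-1/t_s)D_i(x)+D_{i,s}(c_s)/t_s.$$
Since $\sum_st_s\le6k$, the point $\bar x$ is a convex combination of $x$ and the $y_s$, with weight $t_s/(6k)$ on $y_s$. Therefore
$$D_i(\bar x)\le\frac56D_i(x)+\frac1{6k}\sum_sD_{i,s}(c_s).$$
Average over $i$, add $\ell$ and use (2). This gives $F(\bar x)-F^\star\le5\Delta/6+\Delta/12$, which is (S1).

**The new frame.** Index by $l=1,\dots,n$ all approximate minimizers used in $c_1,\dots,c_k$, and write $\operatorname{avg}$ for the average over these indices. Then $\bar x=\frac56x+\frac16\operatorname{avg}\hat z_l$.

Apply Lemma 7 to $A_0=A$, with weight $5/6$, and to $A_l=\hat\Sigma_l^{1/2}/\Lambda_0$, with weights $1/(6n)$. This defines $\bar A$, and
$$\sum_{l\ge0}\omega_lH_l=I,\qquad\bar A^{-1}=H_lO_l^\top A_l^{-1}\quad\text{for every }l. \tag{9}$$
Set
$$\bar P(y)=\operatorname{avg}\big(\hat\theta_l^\top(\hat z_l-y)-40d\big)_+ .$$

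**(S2).** The point $\hat z_l+A_lO_lg$ is the midpoint of $z_l+2(\hat z_l-z_l)$ and $z_l+2A_lO_lg$. By (T1), Lemma 6(a) and (G2), it lies in $\Omega$ w.h.p. So does $x+AO_0g$. The point $\bar x+\bar Ag$ is a convex combination of these points. Failure probabilities accumulate additively over the phases.

**(S3).** Let $p_l$ be as in Lemma 6, and let $\hat p_l(y)=(\hat\theta_l^\top(\hat z_l-y))_+$. For small $\zeta$, Lemma 6(b) gives $|p_l-\hat p_l|\le(d+p_l)/2$ on $\Omega$. By (7), $p_l(x^\star)\le18d$. It follows that
$$\bar P(x^\star)=0,\qquad\operatorname{avg}p_l(y)\le C(d+\bar P(y)).$$

Let $T=\operatorname{avg}H_l^{-1}$. Operator convexity of the inverse and (9) give $T\succeq(\operatorname{avg}H_l)^{-1}\succeq I/6$. Put $g'=T^{-1}g$. By (9),
$$g^\top\bar A^{-1}(y-x^\star)=\operatorname{avg}\,(A_l^{-1}O_lg')^\top(y-x^\star).$$
Each vector $A_l^{-1}O_lg'$ is Gaussian, with covariance at most $72\Lambda_0^2\Sigma_l^{-1}$. Apply Lemma 6(c) at $y$ and at $x^\star$. W.h.p., the right side is at most $C\Lambda_0L^2(d+\bar P(y))$ for all $y\in\Omega$. Thus (S3) holds with $\Lambda=C\Lambda_0L^2$, which is the same in every phase.

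**(S4).** By (9), $\omega_0\|H_0\|\le1$ and $\sum_l\omega_l\|H_l\|\le\sum_l\omega_l\operatorname{tr}H_l=d$. Lemma 6(b) gives $\|A_l^{-1}(x^\star-\hat z_l)\|\le C\Lambda_0d$. Hence
$$\|x^\star-\bar x\|_{\bar A}\le\|x^\star-x\|_A+C\Lambda_0d^2,\qquad\|\bar A^{-1}\|\le\tfrac65\|A^{-1}\|.$$
By (8), $\operatorname{Lip}\bar P\le e^{O(L)}(1+\operatorname{Lip}P)$.

**Initialization.** Start each epoch with the estimated mean $x$ of $\mu_0$, the frame $A=\hat\Sigma^{1/2}/\Lambda_0$, $P=0$ and $\Delta=2$. Lemma 6 with $\theta=0$ shows that this is a state, with $\|x^\star-x\|_A\le C\Lambda_0d$. The bounds above then preserve (S4) for $O(L)$ phases, with $R=C\Lambda_0d^2L$. ∎

### B.6 Proof of Lemma 5

**Choosing the point.** Repeat the screening step. By (4), $F=F_{\mathcal A}$ on $E=x+\frac12A\mathbb B$. By (T3), up to negligible error, the server can sample a new point $X$ whose density is within a factor $e^2$ of
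$$\nu\propto e^{-F/\Delta}\mathbf 1_E.$$

Put $x'=x+(x^\star-x)/R$. Then $x'\in E$ and $F(x')\le F^\star+\Delta$. Let
$$X^\circ=X+\kappa(X-x'),\qquad\kappa=\delta_0/(100d).$$
A homothety of ratio $1/2$ about the minimizer of $F$ on $E$ shows that $\mathbb E_\nu e^{(F-\min_EF)/(2\Delta)}\le2^d$. Hence the set
$$E'=\{y\in E:\ F(y)\le F^\star+CdL\Delta\}$$
has $\nu$-measure at least $1-e^{-CL}$.

For $y\in E$, convexity gives $F\big((y+\kappa x')/(1+\kappa)\big)\le F(y)+\kappa\Delta$. A change of variables then yields
$$\Pr\nolimits_\nu(X^\circ\in E')\ge e^{-\kappa(d+1)}\nu(E').$$
For the sampled point, $X^\circ\in E'$ therefore holds with probability at least $1-\delta_0/2$.

**Fitting the surrogates.** Let $X'=X+hZ$, where $Z$ is uniform on $\{1,\dots,H\}^d$, $H=\lceil e^{CL}\rceil$ and $h=\Delta/(20dH)$. Each client evaluates its loss at $X'$ and at the points $X'+he_j$.

The $j$th coordinate of any subgradient at $X'$ lies between the backward and forward difference quotients. The difference between these quotients is nonnegative. By telescoping in $Z_j$, its mean is at most $2/H$. So w.h.p. every client's vector $\sigma_i$ of forward quotients is within $\Delta/20$ of a subgradient. Put
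$$\ell_i(y)=F_i(X')+\sigma_i^\top(y-X')-\Delta/2.$$
Then $\ell_i\le F_i$ on $\mathbb B$, and $\ell_i(X)\ge F_i(X)-\Delta$.

Since $\ell$ is affine,
$$\ell(x')=\ell(X)-\frac{\ell(X^\circ)-\ell(X)}\kappa\ge F^\star-Cd^2L^2\Delta,$$
$$\ell(x^\star)=R\,\ell(x')-(R-1)\ell(x)\ge F^\star-CRd^2L^2\Delta.$$
This gives (1) at level $U/2$. ∎

### B.7 Proof of Theorem 1

In each epoch, run phases until Lemma 5 applies. Stop after the first epoch with $U\le\varepsilon$, and output the point of its last state. There are $O(L)$ epochs, so the total failure probability is below $1/3$ for a suitable $\delta_0$. The protocol aborts if it exceeds the bounds below.

By Lemma 2 and (2), a phase has $\widetilde O(1+d/k^{3/2})$ anchor changes and $\widetilde O(k+d/k)$ sketched tests. The cost per client and phase is as follows.

| Message | Bits |
|---|---|
| Screening points, columns of $A\Gamma$, and $c_1,\dots,c_k$ | $\widetilde O(kd)$ |
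| Anchors | $\widetilde O(d^2/k^{3/2})$ |
| Sketch coefficients | $\widetilde O(k^2+d)$ |
| Replies | $\widetilde O(k+d/k)$ |

With $k\asymp d^{2/5}$, the total is $\widetilde O(d^{7/5})$. Refitting adds $\widetilde O(d)$ bits per client.

It remains to count the other queries. Each screening point, sketched test and point $c_s$ selects at most $qN$ clients. Each selected client receives at most one follow-up point and one query per evaluation of $F_{\mathcal A}$. The number of selections and evaluations has a polynomial bound independent of $q$. We may therefore choose $q=1/\mathrm{poly}$ so that this communication totals at most $N$ bits. With this choice, all queries to sampled clients total poly bits. ∎

## C Proof of the Lower Bound

Let $k=\lfloor c_1d^{2/5}/\lambda^{1/5}\rfloor$. For large $d$, we have $k\ge\max\{\lambda,2\}$. Define
$$\alpha=C\sqrt{\lambda/d},\qquad\alpha'=C\sqrt{k/d},\qquad\delta=k^{-1/2},\qquad r=k\alpha\delta,$$
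$$b=2\alpha'r,\qquad\xi=\alpha'r/4,\qquad\eta=c_2\xi.$$
Here $C$ is large and $c_1,c_2$ are small. Then $\alpha\le\alpha'\le1/2$ and $r\le1$. Moreover,
$$kb=2k^2\alpha\alpha'\delta\le\delta/24. \tag{10}$$
Since $\eta b$ is at least a constant multiple of $d^{-2}$, the hypothesis on $\varepsilon$ gives $N\varepsilon\le\eta b$.

Consider a protocol that uses at most $Nkd/500$ bits and $Q$ probes. Enforce these limits on every sequence of replies, and fix all of the protocol's randomness. We show that it fails with probability at least $0.9$ on a random instance.

### C.1 The instance

Let $G$ be a standard Gaussian matrix with $\lfloor d/2\rfloor$ rows and $d$ columns, and let $\mathcal V=\ker G$. Draw a uniform orthonormal sequence $u_1,\dots,u_k$ in $\mathcal V$. Draw independent uniform clients $I_1,\dots,I_k$. Put
$$z_0=0,\qquad z_t=(1-1/k)z_{t-1}+\delta u_t,\qquad K_t=\operatorname{conv}(r\mathbb B\cup\{z_1,\dots,z_t\})\subseteq\mathbb B,$$
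$$h_1(x)=\delta/3-u_1^\top x,\qquad h_t(x)=\tfrac12(u_{t-1}-u_t)^\top x-b\quad(t\ge2),$$
$$F_i^t(x)=\max\Big\{\operatorname{dist}(x,\mathcal V),\ \ \eta\operatorname{dist}(x,K_t),\ \ \eta\max_{s\le t:\,I_s=i}h_s(x)\Big\}.$$
An empty maximum is omitted. The true losses are $F_i=F_i^k$. They are convex, nonnegative and 1-Lipschitz.

The coordinates $u_t^\top z_k=\delta(1-1/k)^{k-t}$ increase with $t$ and exceed $\delta/3$. Hence $F^\star=F(z_k)=0$.

### C.2 Cheap probes lie near a small subspace

For a client $i$ and a transcript $\pi$ of length at most $kd$, consider all nonzero probes decoded from extensions of $\pi$ by at most $d$ bits. Normalize them to unit length, and call the resulting set $\mathcal P(i,\pi)$. It has at most $2^{d+1}Q$ elements and does not depend on the instance.

**Lemma 8.** With probability at least $0.99$ over $G$, the following holds for every $(i,\pi)$. There is a subspace $W(i,\pi)$ of dimension less than $k$ such that each $x\in\mathcal P(i,\pi)$ with $\operatorname{dist}(x,\mathcal V)\le\eta$ is within $\xi$ of $W(i,\pi)$.

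*Proof.* Suppose the claim fails for some $(i,\pi)$. Greedy selection gives $x_1,\dots,x_k\in\mathcal P(i,\pi)$, each within $\eta$ of $\mathcal V$ and farther than $\xi$ from the span of its predecessors. Except with exponentially small probability, $\|G\|\le3\sqrt d$. In that case $\|Gx_j\|\le3\sqrt d\,\eta$ for all $j$.

Fix a tuple with this separation property. Conditional on $Gx_1,\dots,Gx_{j-1}$, the vector $Gx_j$ is Gaussian with covariance at least $\xi^2I$. Its probability of lying in the ball of radius $3\sqrt d\,\eta$ is therefore at most
$$(C'\eta/\xi)^{\lfloor d/2\rfloor}\le2^{-5d},$$
if $c_2$ is small enough. A union bound gives failure probability at most
$$N\,2^{kd+1}(2^{d+1}Q)^k\,2^{-5dk},$$
which tends to zero because $\log(NQ)\le d^{1/4}$. ∎

### C.3 A simulated run

We run the protocol in stages $t=1,\dots,k$, answering probes in stage $t$ with $F_i^t$. Call a client *loaded* if it has exchanged more than $d$ bits in the current stage, or more than $kd$ bits in total. Stage $t<k$ ends as soon as $I_{t+1}$ is loaded. Stages are updated before any further probe is evaluated.

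Given $G$ and the indices $I_s$, the run through stage $t$ depends only on $u_1,\dots,u_t$.

**The run rarely reaches stage $k$.** Call a stage short if it ends within $Nd/100$ bits. Until stage $t$ ends, the run does not use $I_{t+1}$. During its first $Nd/100$ bits, at most $N/100+N/500$ clients can be loaded. Each stage is thus short with probability at most $1/50$.

By Markov's inequality, with probability at least $0.96$, at most half of the first $k-1$ stages are short. Completing them would then cost at least $(k-1)Nd/200$ bits, which exceeds the budget.

**Two concentration events.** Let $\Pi_t$ be the projection onto the orthogonal complement of $u_1,\dots,u_t$. Conditional on these vectors and $G$, each later $u_s$ is uniform on a sphere in a space of dimension at least $d/4$.

With probability at least $0.99$, every probe or output $x$ in any stage $t$ therefore satisfies
$$|u_s^\top x|\le\alpha\|\Pi_tx\|,\qquad|u_s^\top v|\le\alpha\|v\|\qquad(s>t), \tag{11}$$
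where $v=x-\operatorname{proj}_{K_t}x$.

Let $W_t=W(I_{t+1},\pi)$, where $\pi$ is that client's transcript at the start of stage $t$. We need this subspace only when the client is not already loaded. It is determined before $u_t$ is used. The projection of $u_t$ onto $\Pi_{t-1}W_t$ has norm at most $\alpha'$, except with probability $e^{-10k}$. So, with probability at least $0.99$, for all $t$,
$$|u_t^\top y|\le\alpha'\|\Pi_{t-1}y\|\qquad(y\in W_t). \tag{12}$$

Assume from now on that Lemma 8, (11) and (12) hold.

### C.4 The simulated run is the true run

Consider a probe $x$ in stage $t<k$, and put $\rho=\operatorname{dist}(x,K_t)$. Then $\|\Pi_tx\|\le r+\rho$ and $\|x\|\le1+\rho$.

**The distance is unchanged.** Let $v$ be as in (11), and let $m=\max_{y\in K_t}v^\top y\ge r\|v\|$. By induction on $s>t$,
$$v^\top z_s\le(1-1/k)m+\delta\alpha\|v\|=(1-1/k)m+r\|v\|/k\le m.$$
Thus $x$ has the same projection on $K_k$ as on $K_t$, and
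$$\operatorname{dist}(x,K_k)=\rho. \tag{13}$$

**Distant links are invisible.** For $s\ge t+2$, (11) gives $h_s(x)\le\alpha(r+\rho)-b\le\rho$.

**The next link is invisible.** The function $h_{t+1}$ matters only for probes of client $I_{t+1}$, which is not loaded. If $\operatorname{dist}(x,\mathcal V)\ge\eta\|x\|$, then
$$\eta h_{t+1}(x)\le\eta\|x\|\le\operatorname{dist}(x,\mathcal V).$$
Otherwise, Lemma 8 places $x$ within $\xi\|x\|$ of $W_t$. By (12),
$$|u_t^\top x|\le\alpha'\|\Pi_{t-1}x\|+2\xi\|x\|\le\alpha'\big(r+\rho+|u_t^\top x|\big)+2\xi(1+\rho).$$
Since $\alpha'\le1/2$ and $\xi=\alpha'r/4$, this gives $|u_t^\top x|\le3\alpha'(r+\rho)$. Together with (11), we obtain
$$h_{t+1}(x)\le2\alpha'(r+\rho)-b\le\rho.$$

In every case $F_i(x)=F_i^t(x)$. The simulated and true runs therefore coincide.

### C.5 The output is inaccurate

Suppose the protocol outputs an $\varepsilon$-solution $x$ in a stage $t<k$. Then $F_i(x)\le N\varepsilon\le\eta b$ for every $i$. Hence $h_s(x)\le b$ for all $s$. Summing along the chain and using (10),
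$$u_k^\top x\ge\delta/3-4kb\ge\delta/6.$$

The proof of (13) also applies to the output, so $\rho\le b$. By (11),
$$u_k^\top x\le\alpha(r+b)\le b<\delta/6,$$
a contradiction.

The events used above hold together with probability at least $0.9$. Averaging over the protocol's randomness shows that success probability $2/3$ on every instance requires more than $Nkd/500$ bits. This proves Theorem 2. ∎
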